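# The Value of Data at the Statistical Limit of Arbitrage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $N$ assets with Gaussian idiosyncratic shocks and standardized alphas that are i.i.d., mean zero, and constant over time. Suppose arbitrageurs with $T$ periods of data cannot earn a Sharpe ratio above $c$. How much can be earned with $\kappa T$ periods? I find the supremum over all finite-variance alpha distributions, including its exact constant, as $\varepsilon=c^2T/N\to0$. With $L=\log(1/\varepsilon)$ and $\kappa>1$ fixed, it is of order $c\,\varepsilon^{-(1-1/\kappa)/4}L^{-1/(4\kappa)}$, and a three-point distribution attains it asymptotically. The bound $c$ survives up to a constant factor in every such market if and only if the sample grows by a fraction $O(1/L)$. In the most favorable market, a sample longer by a factor of order $L$ delivers a fixed share of the largest perfect-knowledge Sharpe ratio. For fixed $\kappa<1$, every subsequential limit of the normalized squared Sharpe ratio is a power series in $\kappa$ with nonnegative coefficients, plus a term from individually detectable alphas. Only that term can produce diminishing returns to data.

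**Keywords:** Learning about Alphas, Value of Data, Near-Arbitrage, Rare and Weak Signal, Minimum Mean-Square Error

## 1 Introduction

In the arbitrage pricing theory of Ross (1976), the absence of near-arbitrage is a property of a market. Da, Nagel, and Xiu (2022), henceforth DNX, show that when alphas have to be learned, it becomes a joint property of a market and a data set. Competition caps the Sharpe ratio that is feasible with $T$ periods of returns, while the Sharpe ratio under perfect knowledge can be far higher.

Arbitrageurs, however, do not all have the same data. If incumbents with $T$ periods can earn at most $c$, what can an entrant with $\kappa T$ periods earn? The answer determines whether the absence of feasible near-arbitrage is a robust feature of a market or depends on the exact length of the sample.

I study this question with independent Gaussian shocks and time-invariant standardized alphas drawn independently from an arbitrary distribution with mean zero and finite variance. The relevant small parameter is $\varepsilon=c^2T/N$, and I write $L=\log(1/\varepsilon)$. All results are for $\varepsilon\to0$.

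With normally distributed alphas, the entrant earns about $c\sqrt\kappa$. The first result shows that, for fixed $\kappa>1$, the supremum of the entrant's squared Sharpe ratio over all distributions is asymptotic to

$$
c^2\,\frac{\sqrt{\pi/\kappa}}{\sin(\pi/\kappa)}\left(\frac{\kappa+1}{2L}\right)^{1/(2\kappa)}\left(\frac{N}{c^2T}\right)^{(1-1/\kappa)/2}.
$$

Any fixed proportional advantage in data can therefore turn a bounded Sharpe ratio into one that grows like a power of $N/T$. The three-point distribution that DNX use as an illustration is asymptotically extremal, for a particular strength and rarity of alphas.

Next, I find the two scales at which this behavior begins and ends. The elasticity of the squared Sharpe ratio with respect to sample length is at most $L/2+O(\sqrt L)$, and the factor $1/2$ is sharp. The incumbents' bound is thus robust exactly to proportional extensions of order $1/L$. At the other end, $\kappa$ of order $L$ is necessary, and in the most favorable market sufficient, to earn a fixed share of the largest perfect-knowledge Sharpe ratio. I obtain the exact limit at both scales.

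Finally, I describe all limiting learning curves for samples that are a fixed fraction of $T$. Alphas with bounded t-statistics contribute a convex power series. Alphas with t-statistics above $\sqrt{2L}$ contribute their full perfect-knowledge value. Those in between contribute nothing.

The closest work is DNX. Their toy model bounds the perfect-knowledge Sharpe ratio by about $c\,\varepsilon^{-1/4}$, and to my knowledge no better general bound was available for an entrant with fixed $\kappa>1$. Mathematically, the question is how fast the minimum mean-square error in Gaussian noise can fall as the signal-to-noise ratio rises. Guo et al. (2011) compute its derivative, which I use, and prove a single-crossing property that bounds the gain from below. Dytso et al. (2018) bound the gain from above. In the present notation their Theorem 1 allows the squared Sharpe ratio to rise by an amount of order $(1-1/\kappa)N/T$, which for fixed $\kappa$ exceeds the perfect-knowledge bound. Chen and Wu (2026) obtain sharp comparisons between estimation regret and Hellinger distance at a single noise level.

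The analysis also draws on sparse signal detection. The exponent $q$ in Lemma A2 is the detection boundary of Ingster (1997) and Donoho and Jin (2004). Cai and Wu (2014) compute Hellinger exponents for regular sequences of sparse mixtures, and these would suggest the power of $N/T$ above. They do not give the logarithmic factor, the constant, or the two transitions. The abrupt learning of a sparse signal at its threshold is the all-or-nothing phenomenon studied by Reeves et al. (2019). The decomposition in Section 4 is similar in spirit to the infinitely divisible limits of Ingster (1997) and Ditzhaus and Janssen (2018). That information can have increasing returns goes back to Radner and Stiglitz (1984).

Section 2 sets up the problem. Section 3 bounds the value of a longer sample. Section 4 characterizes limiting learning curves. The appendix contains the assumption and all proofs.

## 2 Learning Curves of Arbitrageurs

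### 2.1 A Toy Model

Let returns be $\alpha_i+u_{i,t}$, with standard normal shocks and $\alpha_i\sim\mathcal N(0,v/T)$. Optimal weights are proportional to sample means. The squared Sharpe ratios with $\kappa T$ periods and with perfect knowledge are

$$
S(\kappa T)^2=\frac NT\,\frac{\kappa v^2}{1+\kappa v},\qquad (S^\star)^2=\frac NT\,v. \tag{1}
$$

If $S(T)=c$, then $v^2/(1+v)=\varepsilon$, so $v\sim\sqrt\varepsilon$ and $S^\star\sim c\,\varepsilon^{-1/4}$. Learning is slow in this market. For fixed $\kappa$ we have $S(\kappa T)\sim c\sqrt\kappa$, and a fixed share of $S^\star$ requires $\kappa$ of order $\varepsilon^{-1/2}$.

The linear strategy earns (1) under every mean-zero distribution with the same variance. Normal alphas therefore maximize $S^\star$ subject to $S(T)\le c$. They are far from maximizing what a longer sample can earn.

### 2.2 Factor Model Setup

Returns follow $r_t=\alpha+\beta f_t+u_t$, where $u_t$ is Gaussian with covariance $\Sigma_u=\mathrm{diag}(\sigma_i^2)$. To isolate learning about alphas, I let arbitrageurs know $\Sigma_u$ and observe and trade the ex-factor returns $\alpha+u_t$. The population t-statistics $\theta_i=\sqrt T\alpha_i/\sigma_i$ are i.i.d. with a law $G$ that has mean zero and variance $v<\infty$. This law may depend arbitrarily on $N$ and $T$. Assumption A1 collects these conditions.

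Let $S(\kappa T)$ be the supremum of $\mathrm E(w^\intercal\alpha)/\mathrm E(w^\intercal\Sigma_uw)^{1/2}$ over weights $w$ computed from $\kappa T$ periods. The sample t-statistic of each asset is sufficient for its alpha, and is distributed as

$$
X_\kappa=\sqrt\kappa\,\theta+Z,\qquad \theta\sim G,\quad Z\sim\mathcal N(0,1)\text{ independent}.
$$

By the Cauchy–Schwarz inequality,

$$
S(\kappa T)^2=\frac NT M_\kappa,\qquad M_\kappa=\mathrm E\big[\mathrm E(\theta\mid X_\kappa)^2\big]. \tag{2}
$$

Equation (2) defines the learning curve for all real $\kappa>0$. It is nondecreasing and bounded by $(S^\star)^2=Nv/T$.

The quantity $S(T)$ is $S^{\mathrm{OPT}}$ in Proposition 1 of DNX. Under their weak-signal and rate conditions, they show that it is asymptotically the best conditional Sharpe ratio of a factor-neutral portfolio, and that it can be reached without knowing $G$. The proofs below use only (2).

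**Definition 1.** *Given $c>0$, let*

$$
\bar S(\kappa)=\sup\{S(\kappa T):S(T)\le c\},\qquad \bar S^\star=\sup\{S^\star:S(T)\le c\},
$$

*where both suprema are over all $G$ with mean zero and finite variance.*

The constraint $S(T)\le c$ is the same as $M_1\le\varepsilon$. Section 2.1 shows that $\bar S^\star\sim c\,\varepsilon^{-1/4}$. Alphas are held fixed in this comparison, so $\bar S(\kappa)$ measures the entrant's opportunity before its trades move prices.

### 2.3 Rare and Weak Alphas

The following family is Example 1 of DNX, written in units of t-statistics.

**Example 1.** *Let $\theta=\pm A$ with probability $\rho/2$ each, and $\theta=0$ otherwise. With $B=\sqrt\kappa A$ and $\phi$ the standard normal density,*

$$
M_\kappa=\int\frac{\rho^2A^2e^{-B^2}\sinh^2(Bx)}{1-\rho+\rho e^{-B^2/2}\cosh(Bx)}\,\phi(x)\,dx\;\le\;\frac{\rho^2A^2\sinh(\kappa A^2)}{1-\rho}. \tag{3}
$$

*In particular, $S(T)\le c$ if $\rho\in(0,1)$ solves*

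$$
\rho^2A^2\sinh(A^2)=(1-\rho)\,\varepsilon. \tag{4}
$$

Equation (4) expresses a trade-off. Stronger alphas are easier for the entrant to find, but they must be rarer to keep the incumbents' Sharpe ratio below $c$.

## 3 Upper Bound on the Value of Data

### 3.1 A Proportionally Longer Sample

**Theorem 1.** *Suppose Assumption A1 holds, and fix $\kappa\in(1,\infty)$. As $\varepsilon\to0$,*

$$
\frac{\bar S(\kappa)^2}{c^2}\sim\frac{\sqrt{\pi/\kappa}}{\sin(\pi/\kappa)}\left(\frac{\kappa+1}{2L}\right)^{1/(2\kappa)}\varepsilon^{-(1-1/\kappa)/2}. \tag{5}
$$

*Example 1 attains this value asymptotically when $\rho$ solves (4) and $A$ is the larger positive root of*

$$
2A^2e^{-(\kappa+1)A^2}=\varepsilon. \tag{6}
$$

Up to logarithmic factors, the theorem says that

$$
\bar S(\kappa)\approx c^{1/\kappa}\,(\bar S^\star)^{1-1/\kappa}.
$$

The ceiling is a weighted geometric mean of the feasible and infeasible bounds. The weight on the feasible bound is the share of sampling variance that the entrant still faces. Doubling the sample can close half of the gap on a logarithmic scale.

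To see where (6) comes from, note that (4) gives $\log(1/\rho)\approx(L+A^2)/2$. The entrant's posterior odds of a nonzero alpha reach one at a t-statistic of about $\{L+(\kappa+1)A^2\}/(2\sqrt\kappa A)$. This hurdle is lowest when $A^2\approx L/(\kappa+1)$. The work in the proof is to show that no mixture of strengths, and no asymmetry between long and short positions, does better.

The extremal market has $v=o(\sqrt\varepsilon)$, so by (1) the linear strategy earns $o(c)$ there, even for the entrant. The entire gain requires nonlinear weights.

For a sense of scale, take $N=4{,}000$, $T=10$ years, and an annual bound $c=0.5$. With 20 years of data, normal alphas give a Sharpe ratio of about 0.70, while formula (5) gives about 1.15. The latter figure is only illustrative, since the theorem has no finite-sample error bound.

### 3.2 A Slightly Longer Sample

Theorem 1 leaves open how small an advantage in data is harmless. The answer follows from a sharp bound on the marginal value of data.

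**Theorem 2.** *Suppose Assumption A1 holds.*

*(a) There are universal constants $C$ and $\varepsilon_0>0$ such that, if $S(T)=c>0$ and $\varepsilon\le\varepsilon_0$, then*

$$
\frac{d\log S(\kappa T)^2}{d\log\kappa}\bigg|_{\kappa=1}\le\frac L2+C\sqrt L.
$$

*(b) For each fixed $s>0$, $\bar S(1+s/L)/c\to e^{s/4}$ as $\varepsilon\to0$. In particular, the factor $1/2$ in (a) cannot be reduced.*

With normal alphas, the elasticity in (a) is less than one. The largest possible elasticity instead grows with the logarithm of the number of assets per period of data.

### 3.3 A Much Longer Sample

**Theorem 3.** *Suppose Assumption A1 holds. For each fixed $s>0$, as $\varepsilon\to0$,*

$$
\frac{\bar S(sL)}{\bar S^\star}\to\big(s\sinh(1/s)\big)^{-1/4}.
$$

At $s=1$ the limit is about 0.96. Some markets thus contain almost as much mispricing as the toy model and reveal it with $L$ times the incumbents' data. The toy model itself needs a multiple of order $\varepsilon^{-1/2}$.

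Since $\bar S$ is nondecreasing, Theorems 2 and 3 applied along subsequences give the following thresholds.

**Corollary 1.** *Suppose Assumption A1 holds, $\varepsilon\to0$, and $\kappa\ge1$ varies with $\varepsilon$.*

*(a) $\bar S(\kappa)/c$ is bounded if and only if $(\kappa-1)L$ is bounded.*

*(b) $\bar S(\kappa)/\bar S^\star\to0$ if and only if $\kappa/L\to0$.*

*(c) $\bar S(\kappa)/\bar S^\star\to1$ if and only if $\kappa/L\to\infty$.*

## 4 Increasing Returns to Data

Now suppose that the bound $c$ applies to the best-informed arbitrageur, who has $T$ periods. What can the learning curve look like for those with less data? Define a measure on $\mathbb R$ and a nondecreasing function on $(0,1)$ by

$$
\nu_\varepsilon(da)=\varepsilon^{-1/2}a^2\,G(da),\qquad \Lambda_\varepsilon(\kappa)=\varepsilon^{-1}\mathrm E\big[\theta^2\,1\{\kappa\theta^2>2L\}\big].
$$

Here $c^2\Lambda_\varepsilon(\kappa)$ is the perfect-knowledge squared Sharpe ratio of the assets whose population t-statistic over $\kappa T$ periods exceeds $\sqrt{2L}$ in absolute value. I call these assets individually detectable.

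**Theorem 4.** *Consider a sequence of markets satisfying Assumption A1, with $S(T)\le c$ and $\varepsilon\to0$. Every subsequence has a further subsequence along which $\nu_\varepsilon$ converges weakly to a finite measure $\nu$, and $\Lambda_\varepsilon$ converges to a finite nondecreasing function $\Lambda$ at its continuity points. At each such point $\kappa\in(0,1)$,*

$$
\frac{S(\kappa T)^2}{c^2}\to W(\kappa)+\Lambda(\kappa),\qquad W(\kappa)=\sum_{j\ge1}\frac{\kappa^j}{j!}\left(\int a^{j-1}\,\nu(da)\right)^2<\infty.
$$

All derivatives of $W$ are nonnegative. If detectable alphas are negligible, so that $\Lambda=0$, each additional period is therefore worth at least as much as the previous one in the limit. In particular $kW(\kappa/k)\le W(\kappa)$: one arbitrageur with a pooled history earns at least the sum of the squared Sharpe ratios of $k$ arbitrageurs who split it equally.

By (1), the first term of $W$ is what the linear strategy earns. The remaining terms vanish if and only if $\nu$ is concentrated at zero.

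The shape of $\Lambda$, in contrast, is unrestricted. Let $\Lambda$ be the distribution function of any measure on $(0,1)$ with mass at most one. Split the mass $\varepsilon k\,\Lambda(dk)/(2L)$ equally between $\pm\sqrt{2L/k}$, and put the rest at zero. Then $M_1\le v\le\varepsilon$ and $\nu=0$, so the limiting curve is $\Lambda$. Diminishing returns can occur on $(0,1)$, but only through individually detectable alphas.

## Appendix A Mathematical Proofs

**Assumption A1.** *The ex-factor returns $\alpha_i+u_{i,t}$ are observed and the volatilities $\sigma_i>0$ are known. The variables $u_{i,t}/\sigma_i$ are i.i.d. standard normal. The variables $\theta_i=\sqrt T\alpha_i/\sigma_i$ are constant over time, independent of the shocks, and i.i.d. with mean zero and variance $v<\infty$.*

Write $X=X_1$, $y=\sqrt{2L}$, and $\bar\Phi=1-\Phi$, where $\Phi$ is the normal distribution function. Let $\|\cdot\|$ be the $L^2$ norm of a random variable, and let $\mathrm E[\,\cdot\,;F]$ denote expectation restricted to an event $F$. Define

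$$
e_a(x)=e^{ax-a^2/2},\qquad \ell_\kappa(x)=\mathrm E\,e_{\sqrt\kappa\theta}(x),\qquad m^J=\mathrm E\big(\theta\,1\{\theta\in J\}\mid X_\kappa\big).
$$

Then $X_\kappa$ has density $\ell_\kappa\phi$, $M_\kappa=\|m^{\mathbb R}\|^2$, and $\|m^J\|^2\le\mathrm E[\theta^2;\theta\in J]$.

Throughout, $M_1\le\varepsilon$ and $\varepsilon$ is small. Constants $C$ and error terms in upper bounds are uniform in $G$. I use two standard facts, valid for $d,\Delta\ge0$:

$$
\bar\Phi(d)\ge\frac{\phi(d)}{1+d},\qquad \bar\Phi(d+\Delta)\le e^{-\Delta^2/2}\,\bar\Phi(d).
$$

Also, splitting at $Z^2=4L$ shows that for any event $F$,

$$
\mathrm E[Z^2;F]\le4L\,\mathrm P(F)+o(\varepsilon). \tag{A.1}
$$

### A.1 Two Lemmas

The first lemma converts the incumbents' bound into restrictions on $G$.

**Lemma A1.**

*(a) $v\le\sqrt\varepsilon+\varepsilon$, $\ell_\kappa\ge e^{-\kappa v/2}$, and $\mathrm P(|X|>y)\le4\varepsilon$. For $\Delta\ge0$, $\mathrm P(|X|>y+\Delta,\ |\theta|\le y)\le4\varepsilon e^{-\Delta^2/2}$.*

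*(b) Let $w$ be bounded and nondecreasing, and let $h(a)=\mathrm Ew(a+Z)$. Then $\theta\{h(\theta)-h(0)\}\ge0$, and*

$$
\mathrm E\big[\theta\{h(\theta)-h(0)\}\big]\le\sqrt\varepsilon\,\|w(Z)\|+\varepsilon\sup|w|.
$$

*(c) $\mathrm P(|\theta|\ge a)\le32\sqrt\varepsilon\,e^{-a^2/2}$ for $1\le a\le y/2$, and $\mathrm P(|\theta|\ge a)\le4\varepsilon/\bar\Phi(y-a)$ for $0\le a\le y$.*

*(d) $\mathrm E[\theta^2;|\theta|\ge y]\le CL\varepsilon$. For fixed $\delta>0$, $\mathrm E[\theta^2;|\theta|\ge(1+\delta)y]\le(18+o(1))\varepsilon$.*

*Proof.* Let $m(x)=\mathrm E(\theta\mid X=x)=\ell_1'(x)/\ell_1(x)$. For any $w$ with $\|w(X)\|<\infty$,

$$
\mathrm E[\theta w(X)]=\mathrm E[m(X)w(X)]\le\sqrt\varepsilon\,\|w(X)\|. \tag{A.2}
$$

(a) Taking $w(x)=x$ gives $v^2\le\varepsilon(1+v)$, and hence the bound on $v$. Jensen's inequality and $\mathrm E\theta=0$ give the bound on $\ell_\kappa$.

The function $g=\sqrt{\ell_1}$ satisfies $\|g(Z)\|=1$ and $\|g'(Z)\|^2=M_1/4$. The Gaussian Poincaré inequality, $\mathrm{Var}\,g(Z)\le\|g'(Z)\|^2$, gives

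$$
\|g(Z)-1\|^2=2\{1-\mathrm Eg(Z)\}\le2\,\mathrm{Var}\,g(Z)\le\varepsilon/2.
$$

Hence, for bounded $w$,

$$
\|w(X)\|=\|w(Z)g(Z)\|\le\|w(Z)\|+\sqrt\varepsilon\sup|w|. \tag{A.3}
$$

Taking $w=1\{|x|>y\}$ and using $2\bar\Phi(y)\le\varepsilon$ gives $\mathrm P(|X|>y)\le4\varepsilon$. The last claim follows by conditioning on $\theta$ and applying the bound on $\bar\Phi(d+\Delta)$.

(b) The function $h$ is nondecreasing, and the expectation equals $\mathrm E[\theta w(X)]$. Combine (A.2) and (A.3).

(c) Completing the square gives

$$
\mathrm E\,e_a\big(\min(b+Z,x)\big)\ge e^{ab}\,\Phi(x-a-b). \tag{A.4}
$$

Apply (b) to $w(x)=e_a(\min(x,2a))$. We have $\|w(Z)\|\le e^{a^2/2}$ and $\sup w=e^{3a^2/2}$. Since $a^2\le L/2$, the right side of (b) is at most $2\sqrt\varepsilon e^{a^2/2}$. For $\theta\ge a\ge1$, (A.4) gives $h(\theta)-h(0)\ge e^{a^2}/2-1\ge e^{a^2}/8$. This bounds $\mathrm P(\theta\ge a)$, and the same argument applies to $-\theta$. The second claim follows from $\mathrm P(|X|>y)\ge\mathrm P(|\theta|\ge a)\bar\Phi(y-a)$.

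(d) Since $\mathrm{Var}(\theta\mid X)=\mathrm{Var}(Z\mid X)\le\mathrm E(Z^2\mid X)$,

$$
\mathrm E[\theta^2;|\theta|\ge x]\le2\,\mathrm E[\theta^2;|X|>x]\le2\varepsilon+2\,\mathrm E[Z^2;|X|>x].
$$

For $x=y$, use (a) and (A.1). For $x=(1+\delta)y$, the event $|\theta|\ge y$ contributes at most $\mathrm P(|\theta|\ge y)\le8\varepsilon$ to the last expectation. Its complement contributes $o(\varepsilon)$, by (a) and (A.1). ∎

The second lemma bounds what each range of alphas can contribute to the entrant's Sharpe ratio.

**Lemma A2.** *Suppose $\kappa v\le1$, and let $1\le r\le2$.*

*(a) If $J\subset[-a,a]$, then $\|m^J\|^2\le2a^2G(J)^re^{r(r-1)\kappa a^2/2}$.*

*(b) If $J=(-a,a)$, then $\|m^J\|^2\le2v^2a^{-2}e^{\kappa a^2}$.*

*(c) Fix $\kappa$. If $J\subset\{a\le|\theta|\le a+1\}$ with $1\le a=by\le y$, then, uniformly in $b$ and $r$,*

$$
\|m^J\|^2\le\varepsilon^{Q(b,r)+o(1)},\qquad Q(b,r)=r\{q(b)-(r-1)\kappa b^2\},
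$$

*where $q(b)=1/2+b^2$ for $b\le1/2$ and $q(b)=1-(1-b)^2$ for $b\ge1/2$.*

*Proof.* Lemma A1(a) gives $\ell_\kappa\ge1/2$.

(a) Let $g(x)=\mathrm E[e_{\sqrt\kappa\theta}(x);\theta\in J]$. Then

$$
\|m^J\|^2\le a^2\int\frac{g^2}{\ell_\kappa}\,\phi, \tag{A.5}
$$

and $g^2/\ell_\kappa\le\min(g,2g^2)\le2g^r$. The $L^r(\phi)$ norm of $e_b$ is $e^{(r-1)b^2/2}$, so Minkowski's inequality gives the claim.

(b) Because $\int e_be_{b'}\phi=e^{bb'}$,

$$
\|m^J\|^2\le2\sum_{j\ge0}\frac{\kappa^j}{j!}\big(\mathrm E[\theta^{j+1};|\theta|<a]\big)^2.
$$

Each expectation is at most $va^{j-1}$ in absolute value. For $j=0$ this uses $\mathrm E\theta=0$.

(c) Lemma A1(c) gives $G(J)\le\varepsilon^{q(b)+o(1)}$. Apply (a) with $a+1$ in place of $a$, noting that $(a+1)^2/2=b^2L+O(\sqrt L)$. ∎

### A.2 Proof of Theorem 1

Let $p=1+1/\kappa\in(1,2)$. Take $A$ from (6), so that $A^2\sim L/(\kappa+1)$, and put $B=\sqrt\kappa A$ and $\tau=pB$. Then $e^{-\tau^2/2}=\{\varepsilon/(2A^2)\}^{p/2}$, and

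$$
R:=\frac{2A^2\phi(\tau)}{B}\,\frac{\pi}{\sin(\pi/\kappa)}=\frac{\sqrt{\pi/\kappa}}{\sin(\pi/\kappa)}\,\sqrt\varepsilon\left(\frac{\varepsilon}{2A^2}\right)^{1/(2\kappa)}.
$$

Since $S(\kappa T)^2/c^2=M_\kappa/\varepsilon$, it suffices to show that $\sup_GM_\kappa\sim R$. Note that $R=\varepsilon^{p/2+o(1)}$. Fix a small $\delta>0$, and let $I=[(1-\delta)A,(1+\delta)A]$.

*Step 1: alphas outside $\pm I$ are negligible.* The ratio $A/y$ tends to $b_0=(2\kappa+2)^{-1/2}<1/2$. I claim that $\max_{1\le r\le2}Q(b,r)>p/2$ for every $b\in[0,1]$ other than $b_0$. There are three cases.

- If $b\le1/2$, then $Q(b,p)=p/2$ and $\partial_rQ(b,p)=1/2-(\kappa+1)b^2\ne0$.
- If $1/2<b\le2/(\kappa+1)$, take $r=\{2+(\kappa-1)b\}/(2\kappa b)\in[1,2]$. Then $Q=\{2+(\kappa-1)b\}^2/(4\kappa)\ge(\kappa+3)^2/(16\kappa)>p/2$.
- If $b>\max\{1/2,\,2/(\kappa+1)\}$, then $Q(b,1)=1-(1-b)^2>1-\frac{\kappa-1}{2(\kappa+1)}>p/2$.

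The maximum is continuous in $b$, so the inequality is uniform outside any neighborhood of $b_0$.

Divide $\{1\le|\theta|<y\}\setminus(I\cup-I)$ into $O(y)$ shells of width at most one. By Lemma A2(c), each has $\|m^J\|^2\le\varepsilon^{p/2+\eta}$, for some $\eta>0$ depending only on $\kappa$ and $\delta$. The sets $\{|\theta|<1\}$ and $\{|\theta|\ge y\}$ have $\|m^J\|^2=O(L\varepsilon)$, by Lemmas A2(b) and A1(d). The triangle inequality and $m^Im^{-I}\le0$ give

$$
\sqrt{M_\kappa}\le\big(\|m^I\|^2+\|m^{-I}\|^2\big)^{1/2}+o(\sqrt R). \tag{A.6}
$$

*Step 2: the incumbents' bound limits the mass on $\pm I$.* Define

$$
\lambda_\pm=e^{B^2/2}\,\mathrm E\big[e^{A|\theta|};\theta\in\pm I\big],\qquad w_0(x)=e_A\big(\min\{x,(2+2\delta)A\}\big).
$$

For $\omega_\pm\ge0$ with $\omega_+^2+\omega_-^2=1$, apply Lemma A1(b) to $w(x)=\omega_+w_0(x)-\omega_-w_0(-x)$. Both summands are nondecreasing. Also $\|w(Z)\|\le e^{A^2/2}$ and $\sup|w|\le e^{(3/2+2\delta)A^2}$. If $4\delta<\kappa-1$, the right side of Lemma A1(b) is therefore at most $(1+o(1))\sqrt\varepsilon e^{A^2/2}$.

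For $\theta\in\pm I$, (A.4) gives

$$
|h(\theta)-h(0)|\ge\omega_\pm\{e^{A|\theta|}\Phi(\delta A)-1\}=(1-o(1))\,\omega_\pm e^{A|\theta|}.
$$

Hence

$$
(1-\delta)A\,(\omega_+\lambda_++\omega_-\lambda_-)\le(1+o(1))\sqrt\varepsilon\,e^{(\kappa+1)A^2/2}=(1+o(1))\sqrt2\,A.
$$

Maximizing over $\omega_\pm$ yields

$$
\lambda_+^2+\lambda_-^2\le\frac{2+o(1)}{(1-\delta)^2}. \tag{A.7}
$$

*Step 3: the entrant's gain from $\pm I$.* Let $g(x)=\mathrm E[e_{\sqrt\kappa\theta}(x);\theta\in I]$. Since $\sqrt\kappa\,\tau=(\kappa+1)A$,

$$
e_{\sqrt\kappa\theta}(\tau+u/B)=\exp\big\{A\theta+B^2/2-\kappa(\theta-A)^2/2+u\theta/A\big\}.
$$

Thus $g(\tau+u/B)\le\lambda_+e^{u+\delta|u|}$ for all real $u$. Moreover, $\phi(\tau+u/B)\le\phi(\tau)e^{-pu}$.

We have $\mathrm P(|\theta|>L^{-2})\le vL^4\to0$. The event $|\theta|\le L^{-2}$ alone therefore shows that $\ell_\kappa(x)-g(x)\ge1-o(1)$, uniformly on $|x|\le L$. On $|x|>L$, the integral in (A.5) is at most $\int_{|x|>L}g\phi\le e^{-L^2/4}$. Because $z^2/(1+z)$ is increasing for $z\ge0$, (A.5) gives

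$$
\|m^I\|^2\le(1+o(1))(1+\delta)^2\,\frac{A^2\phi(\tau)}B\,\Psi_\delta(\lambda_+)+o(R),
$$

where

$$
\Psi_\delta(\lambda)=\int\frac{\lambda^2e^{2u+2\delta|u|}}{1+\lambda e^{u+\delta|u|}}\,e^{-pu}\,du.
$$

The same bound holds for $-I$ with $\lambda_-$.

The integral is finite when $1+\delta<p<2-2\delta$. By dominated convergence it is jointly continuous in $(\delta,\lambda)$, so $\Psi_\delta\to\Psi_0$ uniformly on $[0,2]$ as $\delta\to0$. Euler's beta integral gives

$$
\Psi_0(\lambda)=\lambda^p\int_0^\infty\frac{z^{1-p}}{1+z}\,dz=\frac{\pi\lambda^p}{\sin(\pi/\kappa)}.
$$

Finally, $\lambda_+^p+\lambda_-^p\le2\{(\lambda_+^2+\lambda_-^2)/2\}^{p/2}$, because $p<2$. Combine this with (A.6) and (A.7), and let $\varepsilon\to0$ and then $\delta\to0$. The result is $\limsup\,\sup_GM_\kappa/R\le1$.

*Step 4: attainment.* In Example 1, (4) and (6) give $\rho/2\sim e^{-(\kappa+2)A^2/2}$, so that $(\rho/2)e_B(\tau)\to1$. The integrand in (3) is even. At $x=\tau+u/B$, its ratio to $A^2\phi(\tau)$ converges to $e^{(2-p)u}/(1+e^u)$ for each $u$. Fatou's lemma on $x>0$ gives $\liminf M_\kappa/R\ge1$. ∎

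### A.3 Proof of Theorem 2

(a) Here $M_1=\varepsilon$. Guo et al. (2011, Propositions 7 and 9) show that, for every law of $\theta$, the function $\kappa\mapsto\mathrm E\,\mathrm{Var}(\theta\mid X_\kappa)$ is smooth on $(0,\infty)$, with derivative $-\mathrm E[\mathrm{Var}(\theta\mid X_\kappa)^2]$. This function equals $v-M_\kappa$, and $m'(x)=\mathrm{Var}(\theta\mid X=x)$. The elasticity is therefore $D/\varepsilon$, where $D=\|m'(X)\|^2$. Note that $m'(X)^2\le\mathrm E(Z^4\mid X)$, so $D$ is finite.

Let $n_k(x)=\mathrm E[\theta^ke_\theta(x)]$, so that $n_0=\ell_1$ and $n_k'=n_{k+1}$.

*Step 1: a moment inequality.* I show that for all $x$,

$$
n_2^2-n_1n_3\le v(n_2+v). \tag{A.8}
$$

The function $n_1$ is strictly increasing and $\int n_1\phi=0$, so it has a unique zero $x_0$. For every $a$, we have $a(a-2x_0)\{e_a(x_0)-1\}\le0$. Integrating against $G$ gives $n_2(x_0)\le v$.

By reflection it suffices to consider $x\ge x_0$, where $n_1(x)=\int_{x_0}^xn_2$. The function $n_2$ is log-convex, being a positive mixture of exponentials.

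If $b=n_3(x)/n_2(x)\ge0$, then $n_2(z)\ge n_2(x)e^{-b(x-z)}$ for all $z$. Hence

$$
n_1(x)n_3(x)\ge n_2(x)^2\{1-e^{-b(x-x_0)}\}\ge n_2(x)^2-n_2(x)n_2(x_0).
$$

If $n_3(x)<0$, then $n_2$ is convex and decreasing on $[x_0,x]$. Hence $n_1(x)|n_3(x)|\le n_2(x_0)\{n_2(x_0)-n_2(x)\}$, and so $n_2^2-n_1n_3\le n_2(x_0)^2$. Both cases give (A.8).

*Step 2: large t-statistics.* I show that

$$
\big\|(|X|-y)_+\,m'(X)\big\|^2\le\mathrm E\big[(|X|-y)_+^2Z^4\big]\le CL\varepsilon.
$$

The event $|\theta|\ge y$ contributes at most $C\,\mathrm E[\theta^2;|\theta|\ge y]\le CL\varepsilon$. Given $|\theta|<y$, each tail contributes, with $d=y\mp\theta\in(0,2y)$,

$$
\int_0^\infty u^2(d+u)^4\phi(d+u)\,du\le C(1+d)\phi(d)\le C(1+d)^2\,\bar\Phi(d).
$$

The expected total of these terms is at most $CL\,\mathrm P(|X|>y)\le CL\varepsilon$. By the Cauchy–Schwarz inequality,

$$
\mathrm E|Xm(X)m'(X)|\le y\sqrt{\varepsilon D}+C\sqrt L\,\varepsilon. \tag{A.9}
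$$

*Step 3: integration by parts.* We have $n_2/\ell_1=m'+m^2$ and $n_3/\ell_1=m''+3mm'+m^3$. Direct differentiation then gives

$$
(mm'\ell_1\phi)'=\left\{2m'^2-xmm'-\frac{n_2^2-n_1n_3}{\ell_1^2}\right\}\ell_1\phi.
$$

The function $mm'\ell_1\phi$ is integrable, so it tends to zero along suitable sequences $x\to\pm\infty$. Integrate between these points, and use (A.8), (A.9), $\ell_1\ge1/2$, and $\int n_2\phi=v$:

$$
2D\le y\sqrt{\varepsilon D}+C\sqrt L\,\varepsilon+4v^2.
$$

Since $y\sqrt{\varepsilon D}\le D+L\varepsilon/2$ and $v^2\le4\varepsilon$, we obtain $D/\varepsilon\le L/2+C\sqrt L$.

(b) Let $M_1\le\varepsilon$ and $1\le\kappa\le2$. Apply (a) to the law of $\sqrt\kappa\,\theta$, for which the role of $\varepsilon$ is played by $\kappa M_\kappa\le2v\le\varepsilon_0$. Wherever $M_\kappa\ge\varepsilon$, the elasticity is at most $L/2+C\sqrt L$. Integrating from the point at which $M_\kappa$ reaches $\varepsilon$, if there is one, gives

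$$
M_\kappa\le\varepsilon\,\kappa^{L/2+C\sqrt L}.
$$

At $\kappa=1+s/L$, this is $(e^{s/2}+o(1))\varepsilon$.

For the lower bound, take Example 1 with (4) and $A^2=bL$, where $0<b<1/2$. Then $\rho=\varepsilon^{(1+b)/2+o(1)}$. Under the probability density proportional to $\sinh^2(Bx)\phi(x)$, the event $|x|\le2B+\sqrt B$ has probability tending to one. On this event,

$$
\rho e^{-B^2/2}\cosh(Bx)\le\varepsilon^{1/2-b+o(1)}\to0.
$$

The inequality in (3) is therefore asymptotically an equality, and $M_\kappa/\varepsilon\to e^{sb}$. Let $b\uparrow1/2$. A factor below $1/2$ in (a) would, after integration, contradict this limit. ∎

### A.4 Proof of Theorem 3

Let $\kappa=sL$. It suffices to show that $\sup_GM_\kappa/\sqrt\varepsilon\to\{s\sinh(1/s)\}^{-1/2}$. Fix $\delta\in(0,1)$.

*Upper bound.* Let $sA^2=1-\delta$. The set $\{|\theta|<\kappa^{-1/2}\}$ has $\|m^J\|^2=O(L\varepsilon)$, by Lemma A2(b). The same holds for $\{|\theta|\ge y\}$, by Lemma A1(d). The set $\{\kappa^{-1/2}\le|\theta|<A\}$ has mass at most $\kappa v$, so Lemma A2(a) with $r=1+\delta$ gives $\|m^J\|^2\le\varepsilon^{(1+\delta^3)/2+o(1)}$. All three bounds are $o(\sqrt\varepsilon)$.

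For the remaining set, apply Lemma A1(b) to $w(x)=\sinh(Ax)$, with $x$ clipped to $[-3y,3y]$. Then

$$
\|w(Z)\|\le e^{A^2/2}\sqrt{\sinh(A^2)},\qquad \sup|w|=e^{O(\sqrt L)},\qquad h(0)=0.
$$

Uniformly on $|\theta|\le y$, we have $h(\theta)=e^{A^2/2}\sinh(A\theta)+o(1)$. Since $\sinh(A\theta)/\theta\ge\sinh(A^2)/A$ for $|\theta|\ge A$,

$$
\mathrm E[\theta^2;A\le|\theta|<y]\le(1+o(1))\,\frac{A\sqrt\varepsilon}{\sqrt{\sinh(A^2)}}.
$$

By the triangle inequality, the same bound holds for $M_\kappa$.

*Lower bound.* Take Example 1 with (4) and $sA^2=1+\delta$, so that $\rho A^2\sim A\sqrt\varepsilon/\sqrt{\sinh(A^2)}$. Let $w(x)=\mathrm{sgn}(x)1\{|x|>\sqrt L\}$. Since $B=\sqrt{(1+\delta)L}$,

$$
\mathrm E[\theta w(X_\kappa)]\sim\rho A,\qquad \|w(X_\kappa)\|^2\le\rho+2\bar\Phi(\sqrt L)\sim\rho.
$$

The Cauchy–Schwarz inequality gives $M_\kappa\ge(1-o(1))\rho A^2$. Let $\delta\to0$ in both bounds. ∎

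### A.5 Proof of Theorem 4

*Step 1: compactness.* By Lemma A1, the measures $\nu_\varepsilon$ have bounded mass. They give mass at most $C(a+1)^2e^{-a^2/2}$ to $\{a\le|\theta|\le a+1\}$ for $1\le a\le y/2$, and mass $o(1)$ to $\{|\theta|\ge y/2\}$. They are therefore tight, and any limit satisfies $\int e^{\kappa a^2/2}\nu(da)<\infty$ for $\kappa<1$. It follows that the series for $W$ converges, and

$$
W(\kappa)=\iint\frac{e^{\kappa aa'}-1}{aa'}\,\nu(da)\,\nu(da'),
$$

where the integrand equals $\kappa$ if $aa'=0$. Lemma A1(d) and Helly's selection theorem give the limit $\Lambda$.

Fix a continuity point $\kappa$ of $\Lambda$, and fix $K\ge1$ with $\nu\{\pm K\}=0$. Choose a small $\delta>0$ such that both $\kappa/(1\pm\delta)^2$ are continuity points in $(0,1)$. Partition the line into $J_1,\dots,J_4$ by cutting $|\theta|$ at

$$
K,\qquad (1-\delta)y/\sqrt\kappa,\qquad (1+\delta)y/\sqrt\kappa,
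$$

with $J_2$ closed and $J_4$ open. Call a random variable *negligible* if its norm, divided by $\sqrt\varepsilon$, vanishes when $\varepsilon\to0$ and then $K\to\infty$ and $\delta\to0$.

*Step 2: $m^{J_2}$ and $m^{J_3}$ are negligible.* Continuity of $\Lambda$ at $\kappa$ makes $\theta1\{\theta\in J_3\}$ negligible, and hence also $m^{J_3}$. Split $J_2$ into three ranges.

- On unit shells with $K\le a\le y/2$, Lemmas A1(c) and A2(a) with $r=2$ give $\|m^J\|\le C\sqrt\varepsilon\,(a+1)e^{\{\kappa(a+1)^2-a^2\}/2}$. Since $\kappa<1$, the sum is at most $\sqrt\varepsilon$ times the tail of a convergent series.
- On unit shells with $a=by$ and $1/2\le b\le1-\delta/2$, apply Lemma A2(c) with $r=1/b$. The exponent is $Q=1+(1-\kappa)(1-b)$, which exceeds one uniformly.
- The rest of $J_2$ has mass at most $\varepsilon^{1-\delta^2/4+o(1)}$. Lemma A2(a) with $r=1+\delta$ gives $\|m^J\|^2\le\varepsilon^{\chi+o(1)}$, where
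$$
\chi=(1+\delta)\{1-\delta^2/4-\delta(1-\delta)^2\}=1+\tfrac34\delta^2+\tfrac34\delta^3-\delta^4>1.
$$

*Step 3: bounded t-statistics.* Let $\psi_a(x)=\{e_{\sqrt\kappa a}(x)-1\}/a$, with $\psi_0(x)=\sqrt\kappa\,x$. Because $\mathrm E\theta=0$, we have $m^{J_1}=\sqrt\varepsilon\,g_\varepsilon(X_\kappa)/\ell_\kappa(X_\kappa)$, where

$$
g_\varepsilon(x)=\int_{|a|<K}\psi_a(x)\,\nu_\varepsilon(da)-\int_{|a|\ge K}a^{-1}\,\nu_\varepsilon(da).
$$

The functions $g_\varepsilon$ are bounded by $C(|x|+K)e^{K|x|}$ in absolute value. They converge pointwise to the corresponding function $g$ defined by $\nu$. Also $\ell_\kappa\to1$ in $L^1(\phi)$, since $\ell_\kappa\ge e^{-v/2}$ and $\int\ell_\kappa\phi=1$. Dominated convergence gives

$$
\frac{\|m^{J_1}\|^2}{\varepsilon}\to\int g^2\phi,\qquad \big\|m^{J_1}1\{|X_\kappa|>y\}\big\|^2=o(\varepsilon). \tag{A.10}
$$

We have $\int\psi_a\phi=0$ and $\int\psi_a\psi_{a'}\phi=(e^{\kappa aa'}-1)/(aa')$. Hence $\int g^2\phi\to W(\kappa)$ as $K\to\infty$.

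*Step 4: detectable alphas.* Let $F=\{|X_\kappa|>(1+\delta/2)y\}$ and $U=\kappa^{-1/2}X_\kappa1_F$. I claim that $U-\theta1\{\theta\in J_4\}$ is negligible.

- On $J_4$, the difference equals $Z/\sqrt\kappa$ on $F$ and $-\theta$ off $F$. Here $\mathrm E[\theta^2;\theta\in J_4]=O(\varepsilon)$, $G(J_4)=O(\varepsilon/L)$, and $\mathrm P(F^c\mid\theta)\le\bar\Phi(\delta y/2)$. The contribution to the squared norm is $o(\varepsilon)$.
- On $J_3$, the contribution is at most $\mathrm E[\theta^2+1/\kappa;\theta\in J_3]\le2\,\mathrm E[\theta^2;\theta\in J_3]$, which Step 2 controls.
- On $J_1\cup J_2$, we have $\sqrt\kappa|\theta|\le y$. Lemma A1(a) applies to $\sqrt\kappa\,\theta$, because $\kappa M_\kappa\le\varepsilon$. It shows that this part of $F$ has probability at most $4\varepsilon^{1+\delta^2/4}$. Since $|X_\kappa|\le y+|Z|$, (A.1) makes the contribution $o(\varepsilon)$.

This proves the claim. Conditioning on $X_\kappa$ shows that $U-m^{J_4}$ is also negligible. The claim further implies that $\|U\|^2/\varepsilon\to\Lambda(\kappa)$ in the iterated limit.

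Thus $m^{\mathbb R}$ differs from $m^{J_1}+U$ by a negligible term. By (A.10) and the Cauchy–Schwarz inequality, $\mathrm E[m^{J_1}U]=o(\varepsilon)$. Hence $M_\kappa/\varepsilon\to W(\kappa)+\Lambda(\kappa)$. ∎
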